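# Contrastive Divergence Has the Least Bias That Polynomial Time Allows

Claude

*Autonomous unpublished manuscript*

For restricted Boltzmann machines (RBMs), the bias of $k$-step contrastive divergence (CD) is known to be at most the variation distance between data and model, times a factor exponentially close to one. We determine the best factor that any efficient method can achieve. Let $\Delta$ bound the change in energy caused by flipping one variable, and let $r(\Delta)$ be the largest solution of $r=\tanh(\Delta r/2)$. As $k$ grows, CD attains the factor $r(\Delta)$, at a rate independent of the size of the RBM. Under a standard cryptographic assumption, no polynomial-time estimator has a smaller worst-case bias. The two bounds agree exactly for the offsets of the units and up to a factor of two for the weights. For every $\Delta>2$, the lower bound holds even if the data come from an RBM that differs from the model in a bounded number of parameters and has the same modes. In this regime the sign of a derivative cannot be predicted, and the likelihood cannot be estimated even from exact samples of the model.

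## 1 Estimating the Log-Likelihood Gradient of RBMs

A binary RBM with $m$ visible and $n$ hidden units assigns to $(v,h)\in\{0,1\}^m\times\{0,1\}^n$ the probability $p(v,h)=e^{-\mathcal E(v,h)}/Z$, where

$$\mathcal E(v,h)=-\sum_{i,j}w_{ij}h_iv_j-\sum_j b_jv_j-\sum_i c_ih_i .$$

We call the $w_{ij}$ weights and the $b_j,c_i$ offsets, and we reserve the word *bias* for estimators. Let $\theta$ collect the parameters and let $N=m+n$. We write $\Delta(\theta)$ for the largest change of $\mathcal E$ under a flip of one variable. The visible marginal is also denoted by $p$.

For a data distribution $q$, the derivative of the expected log likelihood with respect to a parameter $\theta_a$ is

$$g_a=E_{q(v)p(h\mid v)}[\phi_a]-E_{p(v,h)}[\phi_a], \tag{1.1}$$

where $\phi_a$ is the corresponding statistic $h_iv_j$, $v_j$, or $h_i$. CD-$k$ (Hinton, 2002) draws $v^{(0)}$ from $q$ and runs the Gibbs chain $v^{(0)},h^{(0)},v^{(1)},\dots$. It estimates the second term of equation 1.1 from $(v^{(k)},h^{(k)})$. Improving on Bengio and Delalleau (2009), Fischer and Igel bounded the resulting error in terms of $d_V(q,p)=\frac12\sum_v|q(v)-p(v)|$:

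**Theorem 1** (Fischer & Igel, 2011, corollary 1). *The bias of CD-$k$ for any parameter is at most* $d_V(q,p)\,(1-e^{-N\Delta(\theta)})^k$.

The second factor is practically one unless $k$ is exponential in $N$. Since $|g_a|\le d_V(q,p)$, the guarantee is then no better than that of the estimator that always returns zero. This leaves two questions. Does CD do better than that, and could another method do better than CD?

Hardness results for sampling from RBMs (Long & Servedio, 2010) do not answer the second question. A learner holds data that are almost samples from the model, and it can evaluate the energy on them. It might use this information to correct the remaining discrepancy.

We therefore call a randomized algorithm an *efficient estimator* if it receives rational parameters $\theta$, an index $a$, and access to independent samples from $q$, and returns a number $\hat g_a$. Its expected running time and $E[\hat g_a^2]$ must be bounded by a polynomial in the length of the description of $\theta$. Its bias is $|E\hat g_a-g_a|$. We will show that, under the assumption stated in section 2,

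$$\inf_{\text{efficient estimators}}\ \ \sup_{\Delta(\theta)\le\Delta,\ d_V(q,p)\le\varepsilon}\ \ \max_{\text{offsets }a}\ |E\hat g_a-g_a|\;=\;\varepsilon\, r(\Delta) \tag{1.2}$$

for all $\Delta>0$ and $0<\varepsilon<1/2$, and that CD-$k$ approaches this infimum. The function $r(\Delta)$ is the spontaneous magnetization of the Curie–Weiss model at inverse temperature $\Delta/2$. It is continuous, vanishes for $\Delta\le2$, and is positive for $\Delta>2$.

## 2 Bounding the Approximation Error from Above and Below

We begin with CD itself. Let $r_0=1$ and $r_{t+1}=\tanh(\Delta r_t/2)$. This sequence decreases to $r(\Delta)$. The convergence is geometric if $\Delta\neq2$ and of order $t^{-1/2}$ if $\Delta=2$.

**Theorem 2.** *If $\Delta(\theta)\le\Delta$, the bias of CD-$k$ is at most $r_{2k}\,d_V(q,p)$ for every offset and at most $2r_{2k}\,d_V(q,p)$ for every weight.*

**Proof.** Run two Gibbs chains from arbitrary visible states, using the same uniform random numbers for the updates. The input to a unit always lies in $[-\Delta,\Delta]$, so the absolute values of its weights sum to at most $2\Delta$. Moreover,

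$$|\operatorname{sigmoid}(u)-\operatorname{sigmoid}(u')|\le\tanh(|u-u'|/4).$$

Suppose that every unit of one layer differs between the chains with probability at most $r_t$. The two inputs to a unit of the other layer then satisfy $E|u-u'|\le2\Delta r_t$. By Jensen's inequality, this unit differs after its update with probability at most $\tanh(\Delta r_t/2)=r_{t+1}$. Hence every coordinate of $(v^{(k)},h^{(k)})$ differs with probability at most $r_{2k}$.

Let $F(v)=E[\phi_a(v^{(k)},h^{(k)})\mid v^{(0)}=v]$. It follows that $\max F-\min F$ is at most $r_{2k}$ for an offset and at most $2r_{2k}$ for a weight. By stationarity, the bias equals $|E_qF-E_pF|\le(\max F-\min F)\,d_V(q,p)$. ∎

The coupling is standard. Tosh (2016) uses a linear version of the recursion for RBMs, and the nonlinear one is familiar from the Curie–Weiss model (Levin, Luczak, & Peres, 2010). The main work is to show that no efficient estimator improves on it. We first construct a set whose size stays hidden from someone who can recognize its elements and is given uniform samples from it. We then make this set one of two modes of an RBM.

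We use the following assumption, which is common in pairing-based cryptography (see Groth & Sahai, 2008). Two families of distributions indexed by $\lambda$ are *indistinguishable* if every polynomial-time randomized test tells them apart with advantage $\lambda^{-\omega(1)}$.

**Assumption (symmetric external Diffie–Hellman, SXDH).** *Given $\lambda$, one can generate in time polynomial in $\lambda$ a prime $P\ge2^\lambda$, groups $G_1,G_2,G_T$ of order $P$, generators of $G_1$ and $G_2$, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique encodings. Membership, the group operations, and the bilinear map are computable in polynomial time. The decisional Diffie–Hellman problem is hard in both $G_1$ and $G_2$.*

Let $\mathbb F$ be the field with $P$ elements. For a matrix $X$ over $\mathbb F$, let $[X]_1$ and $[X]_2$ be obtained by raising the generator of $G_1$ or $G_2$ to the entries of $X$. Known affine maps can be applied under the brackets. Given $[X]_1$ and $[Y]_2$, the bilinear map lets one test whether $XY=0$ or $YX=0$. We need only one consequence of the hardness assumption:

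**Lemma 1** (see Boneh, Halevi, Hamburg, & Ostrovsky, 2008, lemma 1). *Assume SXDH. Let $\xi,\zeta$ be independent uniform vectors of polynomial length, and let $X$ be a uniform matrix of the same shape as $\xi\zeta^{\mathsf T}$. Then $[\xi\zeta^{\mathsf T}]_i$ and $[X]_i$ are indistinguishable for $i=1,2$.*

The description of the groups is public throughout, and asymptotic notation refers to $\lambda\to\infty$.

**Lemma 2.** *Assume SXDH and fix integers $1\le J_0<J_1$. There are an integer $D$ and a polynomial-time randomized algorithm that, given the groups and a bit $\omega$, returns a Boolean circuit accepting a set $S$, with the following properties.*

*(a) With probability $1-O(1/P)$, we have $|S|=J_\omega P^{D}(1+O(1/P))$.*

*(b) The circuit, together with any polynomial number of independent uniform elements of $S$, has indistinguishable distributions for $\omega=0$ and $\omega=1$.*

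**Proof.** Put $J=J_1-1$, $K=1+J(J+1)/2$, and $d=K+J+1$. We write vectors $y\in\mathbb F^d$ as $(y',y'')\in\mathbb F^K\times\mathbb F^{J+1}$. Choose independently and uniformly

- a basis $f_0,\dots,f_J$ of $\mathbb F^{J+1}$,
- scalars $s_{ij}$ for $1\le i\le j\le J$,
- a linear functional $\chi$ on the $K\times d$ matrices.

Let $\alpha_j\in\mathbb F^d$ be the vector for which $\alpha_j\cdot y$ is the coefficient of $f_j$ in $y''$. Let $U$ be the linear space of $K\times d$ matrices with rows

$$u\quad\text{and}\quad s_{ij}u+t_i\alpha_j\quad(1\le i\le j\le J),$$

where $u\in\mathbb F^d$ is arbitrary and $t\in\mathbb F^J$ is any vector whose first $J_1-J_\omega$ entries vanish. The matrix determines $(u,t)$. Let $\hat U=\{(A,\chi(A)):A\in U\}\subset\mathbb F^{Kd+1}$, and let $B$ be a square matrix whose rows are independent and uniform in $\hat U^\perp$.

The circuit contains $[B]_2$ and none of the other random choices. It accepts $([A]_1,[\tau]_1,[y]_2)$ if and only if

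$$B\,(A,\tau)=0,\qquad Ay=0,\qquad y\ne0 .$$

*Proof of (a).* With probability $1-O(1/P)$, the rows of $B$ span $\hat U^\perp$. The first condition then says that $A\in U$ and $\tau=\chi(A)$. The second becomes

$$u\cdot y=0\quad\text{and}\quad t_i\,(\alpha_j\cdot y)=0\ \text{ for all } i\le j .$$

Let $z$ be the number of leading zeros of $t$. It takes the $J_\omega$ values $J_1-J_\omega,\dots,J$. Given $z$, the equations involving $t$ say exactly that $y''\in\operatorname{span}(f_0,\dots,f_z)$. Up to factors $1+O(1/P)$, there are $P^{J-z}$ choices of $t$, then $P^{K+z+1}$ choices of $y$, and then $P^{d-1}$ choices of $u$. The product is $P^{2d-1}$ for every $z$. This proves (a) with $D=2d-1$.

*Proof of (b).* By this count, the following procedure yields a uniform element of $S$ up to an error $O(1/P)$ in variation distance. Choose $z$ uniformly among its $J_\omega$ values. Set $t_i=0$ for $i\le z$ and choose the other $t_i$ uniformly. Choose $y'\in\mathbb F^K$, $y''\in\operatorname{span}(f_0,\dots,f_z)$, and $u\in y^\perp$ uniformly.

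We generate the samples in this way and change the experiment in three steps, ignoring events of probability $\mathrm{poly}(\lambda)/P$. In each step, the reduction to lemma 1 makes all random choices itself except for the matrix being replaced.

*Step 1: removing the circuit.* The matrix $B$ is a uniform matrix multiplied by a basis of $\hat U^\perp$. By lemma 1 in $G_2$, we may replace it by a matrix whose rows are random multiples of a single uniform element of $\hat U^\perp$. Up to a scalar, this element is $(\chi',-1)$, where $\chi'-\chi$ is uniform in $U^\perp$.

The functional $\chi'$ agrees with $\chi$ on $U$. It is also uniform and independent of $U$ and of the sampled pairs $(A,y)$. So anyone who is given only the list of pairs $([A]_1,[y]_2)$ can choose $\chi'$ and produce both the circuit and the entries $[\tau]_1=[\chi'(A)]_1$. It remains to show that this list hides $\omega$.

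*Step 2: removing $t$.* For each sample take a basis $e_1,\dots,e_{d-1}$ of $y^\perp$. With the column vector $s=(1,(s_{ij}))\in\mathbb F^K$, we have

$$A=\sum_{l}(\xi_ls)\,e_l^{\mathsf T}+A_0 ,$$

where the $\xi_l$ are fresh uniform scalars and $A_0$ has rows $0$ and $t_i\alpha_j$. The columns $\xi_ls$ of all samples together form a random matrix of rank one, and $s$ occurs nowhere else. By lemma 1 in $G_1$, we may replace them by independent uniform columns. Because $A_0y=0$, the matrix $A$ is now uniform among all matrices with $Ay=0$.

*Step 3: removing $z$.* Given $y''\neq0$, the pair $(A,y')$ is now uniform among the $P^{Kd}$ solutions of $Ay=0$. Write $A=(A',A'')$ with $A'$ square. The solutions with invertible $A'$ number $P^{Kd}(1-O(1/P))$. We may therefore generate a sample by choosing $A$ uniformly with $A'$ invertible and setting $y'=-A'^{-1}A''y''$. This requires only $[y'']_2$.

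Finally, we may take $f_0,\dots,f_J$ to be independent and uniform. Every sampled $y''$ contains a summand $\xi f_0$ with a fresh uniform scalar $\xi$, and $f_0$ occurs nowhere else. By lemma 1 in $G_2$, we may replace these summands by independent uniform vectors. The vectors $y''$ are then independent and uniform, and the experiment no longer depends on $\omega$. ∎

The extra coordinate $\chi(A)$ is borrowed from proofs of membership in linear subspaces (Kiltz & Wee, 2015). Checking quadratic equations on hidden values with a pairing follows Groth and Sahai (2008).

Next we turn a circuit accepting $S$, together with a number $\Lambda>0$, into a quadratic function. Add an input bit $x_0$, the *switch*, and modify the circuit so that it accepts exactly the all-zero input and the inputs $(1,s)$ with $s\in S$. Use AND and NOT gates, and introduce bits $x_0,\dots,x_L$ for the inputs and gates. Define a penalty by adding

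- $xy-2xz-2yz+3z$ for each gate $z=x\wedge y$,
- $(x+z-1)^2$ for each gate $z=\neg x$,
- $1-z$ for the output $z$.

The penalty is a nonnegative integer and vanishes exactly on accepting computations. Put

$$H=(1-x_0)\log\Lambda-(L+1+\lambda+|\log\Lambda|)\cdot\text{penalty}. \tag{2.1}$$

Then $e^H$ gives weight $1$ to the computation of each $s\in S$ and weight $\Lambda$ to one *reference* computation with $x_0=0$. All other configurations together have weight at most $e^{-\lambda}\Lambda$.

From now on we code bits and RBM units as spins $\pm1$, which does not affect $\Delta(\theta)$. Dropping a constant, write $H(x)=\sum_{i<j}H_{ij}x_ix_j+\sum_iH_ix_i$, and let $\|H\|$ be the sum of the absolute values of the coefficients.

To make $\Delta(\theta)$ small, we represent each $x_i$ by the phase of a large block. This device is due to Sly (2010), and Galanis, Kalavasis, and Kandiros (2024) use it with mean-field blocks. Fix $\Delta>2$ and a rational $\beta\in(1,\Delta/2)$, and put

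$$\mu_*=r(2\beta),\qquad M=\lceil\|H\|+L+\lambda\rceil^6 .$$

For $i=0,\dots,L$, block $i$ consists of $M$ visible spins with average $\mu_i$ and $M$ hidden spins with average $\nu_i$. We also allow a fixed number of further hidden spins, called *probes*. Probe $l$ has a field $\gamma_l$ and a coupling $1/(2M)$ to each visible spin of block $0$. We define the RBM so that, after summing out the probes, a configuration $\sigma$ of the blocks has weight

$$\exp\Big(\beta M\sum_i\mu_i\nu_i+\tilde H(\sigma)\Big)\,\Psi(\mu_0), \tag{2.2}$$

where

$$\tilde H(\sigma)=\frac1{\mu_*^2}\sum_{i<j}H_{ij}\mu_i\nu_j+\frac1{\mu_*}\sum_iH_i\mu_i,\qquad \Psi(\mu)=\prod_l2\cosh(\mu/2+\gamma_l).$$

Parameters and numerical calculations are rounded to $M$ binary places. The resulting errors are exponentially small in $M$, and we omit them.

We say that $\sigma$ has *phase* $x$ if $|\mu_i-x_i\mu_*|\le M^{-1/3}$ and $|\nu_i-x_i\mu_*|\le M^{-1/3}$ for all $i$. On the configurations with phase $x$, let $W_x$ be the distribution proportional to $\exp(\beta M\sum_i\mu_i\nu_i)$, and let

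$$\varrho(\sigma)=e^{\tilde H(\sigma)-H(x)}\,\Psi(\mu_0)/\Psi(x_0\mu_*).$$

**Lemma 3.** *For large $\lambda$, the following hold uniformly in $H$ and in the fields of the probes.*

*(a) If all $|\gamma_l|\le1/2$, then $\Delta(\theta)\le\Delta$.*

*(b) The probability that $\sigma$ has no phase is $\exp(-\Omega(M^{1/3}))$.*

*(c) A configuration with phase $x$ has weight $Z_0\,e^{H(x)}\Psi(x_0\mu_*)\,W_x(\sigma)\varrho(\sigma)$. Here $\varrho(\sigma)=1+O(1/\lambda)$, and $Z_0$ is efficiently computable from $\beta$, $M$, and $L$.*

*(d) Given independent samples from a distribution $\pi$ on phases, one can sample in polynomial time, with exponentially small error, from the distribution proportional to $\pi(x)W_x(\sigma)\varrho(\sigma)$.*

**Proof.** (a) For a block spin, the absolute values of its couplings and field sum to $\beta+O((\|H\|+1)/M)<\Delta/2$. For a probe they sum to at most $1$. A flip changes the energy by at most twice this sum.

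(b) Consider first a single block with weight $e^{\beta M\mu\nu}$. Let $\mathrm{ent}(\mu)$ be the entropy of a spin with mean $\mu$, and let $\psi(\mu)=\mathrm{ent}(\mu)+\beta\mu^2/2$. Up to a factor $(M+1)^2$, the total weight of a pair of averages $(\mu,\nu)$ is $e^{M\Phi(\mu,\nu)}$, where

$$\Phi(\mu,\nu)=\psi(\mu)+\psi(\nu)-\beta(\mu-\nu)^2/2 .$$

Since $\psi'(\mu)=\beta\mu-\operatorname{artanh}\mu$, the function $\psi$ is maximal exactly at $\pm\mu_*$, and $\psi''<0$ there. So $\Phi$ falls short of its maximum by at least a constant times the squared distance to the nearer of the points $\pm(\mu_*,\mu_*)$. For $L+1$ independent blocks, the probability of having no phase is therefore $\exp(-\Omega(M^{1/3}))$. The remaining factors in equation 2.2 change probabilities by a factor of at most $\exp(O(M^{1/6}))$, because $|\tilde H|\le\|H\|/\mu_*^2$ and $\log\Psi$ has a bounded Lipschitz constant.

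(c) Flipping all spins of a block preserves $\mu_i\nu_i$, so all $W_x$ have the same normalizing constant $Z_0$. It is a power of a sum over at most $(M+1)^2$ pairs of averages. The formula for the weight follows, and $|\log\varrho|=O((\|H\|+1)M^{-1/3})=O(1/\lambda)$.

(d) Draw $x$ from $\pi$. Draw $\sigma$ from $W_x$ block by block, choosing first the two averages and then uniformly random spins with these averages. Accept with probability $\varrho(\sigma)/2$, and otherwise start again. ∎

We can now prove the main result.

**Theorem 3.** *Assume SXDH. Let $\Delta>2$, $0<\varepsilon<1/2$, $\eta>0$, and an efficient estimator be given. Then there are arbitrarily large pairs of RBMs $\theta,\theta^*$ on the same units, with visible marginals $p$ and $q$, such that:*

*(i) $\Delta(\theta)\le\Delta$ and $\Delta(\theta^*)\le\Delta$.*

*(ii) $\theta^*$ differs from $\theta$ only in hidden offsets, each by at most $\eta$. The number of differing offsets is bounded independently of $N$.*

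*(iii) $d_V(q,p)\le\varepsilon$, and $|p(v)/q(v)-1|\le2\varepsilon$ outside a set of probability $\exp(-N^{\Omega(1)})$ under both $p$ and $q$.*

*(iv) Given $\theta$ and samples from $q$, the estimator has bias at least $\varepsilon\,r(\Delta)-\eta$ for some visible offset.*

*The same holds with a hidden offset or a weight in place of the visible offset.*

**Proof.** Choose $\beta$ and integers $J_0<J_1$ so that the numbers

$$\Gamma=\sqrt{J_1/J_0},\qquad \varepsilon'=\frac{\Gamma-1}{2(\Gamma+1)}$$

satisfy $\varepsilon-\eta/2<\varepsilon'<\varepsilon$ and $\varepsilon'\mu_*>\varepsilon r(\Delta)-\eta/2$. For any fixed number of probes and large $\lambda$, the RBM of equation 2.2 has a description of length at most $M^6$. So there is an integer $C$, depending only on the estimator, such that its expected time and second moment on this RBM are at most $M^C$. Put $\kappa=6C+7$.

Let a circuit be generated by lemma 2 from an unknown bit $\omega$. We may assume that the size estimate in part (a) of that lemma holds.

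*The probes.* We want a change of the probes that reweights the two phases of the switch but is almost invisible within each phase. Choose $2\kappa$ distinct rational fields in $(-1/2,1/2)$, and let $Q$ be the monic polynomial with the corresponding roots $-e^{-2\gamma}$. The RBM $\theta$ gets $T$ probes with each of these fields, where $T$ is a constant fixed below. Since $2\cosh(\mu/2+\gamma)=e^{\gamma-\mu/2}(e^\mu+e^{-2\gamma})$, we have

$$\Psi(\mu)\propto e^{-\kappa T\mu}\,Q(e^\mu)^T .$$

By Hermite interpolation, there is a real polynomial $R$ of degree less than $2\kappa$ such that $R-Q$ has a zero of order at least $\kappa$ at $e^{\mu_*}$, and $R+Q$ has one at $e^{-\mu_*}$. Define $\delta$ by

$$\Big(\frac{1+\delta}{1-\delta}\Big)^T=\Gamma^{1-2\omega}. \tag{2.3}$$

As $T\to\infty$, $\delta$ tends to zero. The roots of $Q$ are real and simple, so for small $\delta$ the monic polynomial $Q+\delta R$ has real roots close to them. We fix $T$ so large that these roots correspond to fields in $(-1/2,1/2)$ within $\eta/2$ of the original ones. The probes of $\theta^*$ get these fields. Their factor $\Psi^*$ satisfies

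$$\frac{\Psi^*(\mu_0)}{\Psi(\mu_0)}\ \propto\ \Big(1+\delta\,\frac{R(e^{\mu_0})}{Q(e^{\mu_0})}\Big)^T=(1+x_0\delta)^T\big(1+O(M^{-\kappa/3})\big) \tag{2.4}$$

whenever $|\mu_0-x_0\mu_*|\le M^{-1/3}$.

*The two RBMs.* Both use the function $H$ of equation 2.1 with

$$\Lambda=\sqrt{J_0J_1}\,P^D\,\Psi(\mu_*)/\Psi(-\mu_*).$$

Thus $M$ is polynomial in $\lambda$, and $\theta$ can be computed from the circuit without knowing $\omega$. Properties (i) and (ii) hold by construction and lemma 3a. By lemma 2a,

$$\frac{|S|\,\Psi(\mu_*)}{\Lambda\,\Psi(-\mu_*)}=\Gamma^{2\omega-1}\,(1+O(1/P)). \tag{2.5}$$

By lemma 3 and equations 2.3 to 2.5, the switch is in phase $+1$ with probability

$$\tfrac12+(2\omega-1)\varepsilon'+o(1)\ \text{ under }\theta,\qquad \tfrac12+o(1)\ \text{ under }\theta^* .$$

The ratio $p(v)/q(v)$ depends only on $\mu_0$, and by equation 2.4 it is constant up to $o(1)$ on each of the two windows around $\pm\mu_*$. It therefore equals $1\pm2\varepsilon'+o(1)$ there, and $d_V(q,p)=\varepsilon'+o(1)$. With lemma 3b this gives (iii).

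*The derivative.* Let $\theta_a$ be an offset or a weight within block $0$. The hidden units of the blocks have the same conditional distribution given $v$ in both RBMs. Hence $g_a$ is the expectation of $\phi_a$ under $\theta^*$ minus its expectation under $\theta$. Given the block averages, the mean of $\phi_a$ is $(1+\mu_0)/2$, $(1+\nu_0)/2$, or their product. In all three cases, its value in phase $+1$ exceeds that in phase $-1$ by $\mu_*+o(1)$. Consequently,

$$g_a=(1-2\omega)\,\varepsilon'\mu_*+o(1). \tag{2.6}$$

*Simulating the data.* Let $\pi$ give probability $1/2$ to the reference computation and $1/2$ to the computation of a uniform element of $S$. By equations 2.3 and 2.5, the distribution proportional to $e^{H(x)}\Psi(x_0\mu_*)(1+x_0\delta)^T$ is within $O(2^{-\lambda})$ of $\pi$.

By lemma 3b, lemma 3c, and equation 2.4, the distribution of $\sigma$ under $\theta^*$ is therefore within $O(M^{-\kappa/3})$ of the one proportional to $\pi(x)W_x(\sigma)\varrho(\sigma)$. Here $\varrho$ is computed from $\theta$. So lemma 3d converts uniform elements of $S$ into samples from $q$, with error $O(M^{-\kappa/3})$ per sample and without knowledge of $\omega$.

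*The test.* Given the circuit and uniform elements of $S$, compute $\theta$. Run the estimator $M^{C+1}$ times on independent simulated data, and abort if these runs take more than $M^{2C+2}$ steps in total. Answer $\omega=0$ if and only if the average output is positive.

Suppose that, for infinitely many $\lambda$, the bias is below $\varepsilon r(\Delta)-\eta$ on all the pairs just constructed. By equation 2.6, $E\hat g_a$ then has the sign of $1-2\omega$ and absolute value at least $\eta/3$ for large $\lambda$. With exact samples from $q$, the inequalities of Markov and Chebyshev show that the test aborts or errs with probability $O(1/M)$. Using simulated samples adds $O(M^{2C+2-\kappa/3})=o(1)$. So the test recovers $\omega$ in polynomial time with probability tending to one, contradicting lemma 2b. This proves (iv). ∎

Since $\eta$ is arbitrary and $r(\Delta)=0$ for $\Delta\le2$, theorems 2 and 3 combine as follows.

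**Corollary 1.** *Under SXDH, equation 1.2 holds, and the worst-case bias of CD-$k$ converges to the infimum as $k\to\infty$. The corresponding infimum for the weights lies between $\varepsilon r(\Delta)$ and $2\varepsilon r(\Delta)$.*

## 3 Consequences for Learning

Theorem 3 might seem to leave room for methods that use only signs of derivatives, or no derivatives at all. It does not.

**Corollary 2.** *Assume SXDH, and let $\Delta>2$, $0<\varepsilon<1/2$, and $\eta>0$. Consider a polynomial-time algorithm that receives $\theta$, a list of the hidden units whose offsets may differ in $\theta^*$, and samples from $q$. For each of the following tasks, it fails on arbitrarily large pairs with properties (i) to (iii) and lists of bounded length:*

*(a) finding the sign of a derivative $g_a$ with $|g_a|\ge\varepsilon r(\Delta)-\eta$, with probability at least $1/2+\eta$;*

*(b) finding, with probability at least $2/3$, new values of the listed offsets that bring the model within variation distance $\varepsilon-\eta$ of $q$.*

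**Proof.** Use the pairs and the simulated data from the proof of theorem 3, and list the probes. For (a), the sign reveals $\omega$ by equation 2.6.

For (b), let $\Psi'$ be the probe factor for the new offsets, and compute

$$\Xi=\frac{\Psi'(\mu_*)\,\Psi(-\mu_*)}{\Psi'(-\mu_*)\,\Psi(\mu_*)} .$$

By lemma 3 and equation 2.5, the odds of the event $\mu_0>0$ in the new model are $\Gamma^{2\omega-1}\Xi\,(1+o(1))$. Under $q$ this event has probability $1/2+o(1)$. If the distance is at most $\varepsilon-\eta<\varepsilon'-\eta/2$, the odds therefore lie in a fixed closed subinterval of $(1/\Gamma,\Gamma)$. Then $\Xi>1$ if $\omega=0$ and $\Xi<1$ if $\omega=1$, contradicting lemma 2b. ∎

CD learning can make the likelihood deteriorate (Fischer & Igel, 2010), so one would like at least to monitor it. Since $\log p(v)+\log Z$ is easy to compute, this amounts to estimating $\log Z$. Even a perfect sampler does not make that possible.

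**Corollary 3.** *Assume SXDH and let $\Delta>2$. There is a $c>0$ such that no polynomial-time algorithm, given $\theta$ with $\Delta(\theta)\le\Delta$ and independent exact samples from $p$, always estimates $\log Z$ to within $N^c$ with probability at least $2/3$.*

**Proof.** Take $J_0=1$ and $J_1=2$. Let $S$ be the product of $\lambda$ sets generated independently by lemma 2, with the same groups and the same $\omega$. Circuits and their samples can be generated efficiently for either value of $\omega$. Replacing the factors one at a time therefore shows that $\omega$ remains hidden.

Define $H$ as in equation 2.1 but from the unmodified circuit, omitting the switch and the terms with $\Lambda$. Use no probes. Lemma 3 converts uniform elements of $S$ into samples from $p$ with exponentially small error. It also shows that $\log Z$ equals a known number plus $\omega\lambda\log2+o(1)$. An estimate with error $\lambda/4$ would reveal $\omega$, and $N$ is polynomial in $\lambda$. ∎

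If the model may have a mode that the data never visit, the factor in theorem 2 is optimal under a weaker assumption. The argument uses a hidden mode, as in the hardness proof for identity testing by Blanca, Chen, Štefankovič, and Vigoda (2021).

**Theorem 4.** *Let $\Delta>2$, $0<\varepsilon<1$, and $\rho<r(\Delta)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator has bias at most $\rho\,d_V(q,p)+o(1)$, as $N\to\infty$, for all offsets whenever $\Delta(\theta)\le\Delta$ and $d_V(q,p)\le\varepsilon$.*

**Proof.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time randomized algorithm distinguishes circuits with $|S|=0$ from circuits with $|S|=1$ (Valiant & Vazirani, 1986). Given such a circuit, build the RBM of equation 2.2 without probes, with $\mu_*>\rho$, $\varepsilon'=\varepsilon/2$, $\Lambda=(1-\varepsilon')/\varepsilon'$, and $\lambda$ equal to the size of the circuit.

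Let $q$ be its visible marginal conditioned on the reference phase. It can be sampled by lemma 3d. By lemma 3, $d_V(q,p)=\varepsilon'|S|+o(1)$, and $g_a=-\varepsilon'\mu_*|S|+o(1)$ for a visible offset in block $0$. The mean of the estimator would thus be $o(1)$ if $|S|=0$ and at most $-(\mu_*-\rho)\varepsilon'+o(1)$ if $|S|=1$. Averaging polynomially many runs would decide between the two cases. ∎

## 4 Discussion and Conclusion

Fischer and Igel (2011) identified two quantities that govern the bias of CD: the distance between data and model, and the largest change in energy under a flip. We have shown that the same two quantities determine what any efficient estimator can guarantee. For $\Delta\le2$, a number of Gibbs steps independent of the size of the RBM makes the bias as small as desired. For $\Delta>2$, a fraction $r(\Delta)$ of the distance remains in the worst case. This fraction is about $0.50$ at $\Delta=2.2$ and about $0.86$ at $\Delta=3$. In particular, consistent or unbiased replacements for CD (Krause, Fischer, & Igel, 2018; Qiu, Zhang, & Wang, 2020) can remove it in general only with superpolynomial time or variance.

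Earlier optimality results for CD concern its statistical rate in exponential families and assume that the chain mixes (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). Most earlier hardness results give the algorithm no data (Long & Servedio, 2010; Sly, 2010; Galanis et al., 2024) or only moments of the data (Bresler, Gamarnik, & Shah, 2014; Montanari, 2015).

Two results that do provide samples are closest to ours. Blanca et al. (2021) show that it is hard to test whether samples come from a given RBM. Risteski and Vuong (2026) show, under cryptographic assumptions, that parameters and samples of an Ising model need not enable one to produce new samples. Neither addresses the situation of theorem 3, where the data visit the modes of the model in nearly the right proportions and only an expectation is wanted. The obstacle there is that the relative weight of two modes cannot be computed, although the energy is known and both modes are well sampled.

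Hidden units are essential for corollary 2b, since fully visible Boltzmann machines with bounded $\Delta$ can be learned in polynomial time (Klivans & Meka, 2017). The known hardness of learning RBMs rests on finding an unknown interaction structure (Bresler, Koehler, & Moitra, 2019). Here all weights are known.

Our lower bounds are conditional and concern the worst case. They do not say that RBMs trained on natural data are this difficult. The number of differing offsets in theorem 3 depends on the estimator, through the exponent of its running time and variance. We have not closed the factor of two for the weights, and we do not know whether SXDH can be replaced by a weaker assumption.
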